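# Aubin Property versus Strong Regularity for Generalized Equations with Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the generalized equation $w\in F(x)+N_\Gamma(x)$ in $\mathbb R^n$, where $F$ is $C^1$ and $\Gamma$ is given by finitely many $C^2$ constraints that are metrically subregular at the reference point. We determine exactly when the Aubin property of the solution mapping implies strong regularity. The only obstruction is two-dimensional: a saddle with at least three valleys in the graphical derivative at nearby points. If the active gradients are linearly independent at all nearby feasible points other than the reference point, then the implication holds for every $F$ unless their rank at that point is $n-1$ or $n-2$, and in these two cases an explicit test decides it. Under a 2-regularity condition on the constraints, we obtain a pointbased characterization of strong regularity that allows nonunique multipliers. Finally, among the families of gradients satisfying the Mangasarian–Fromovitz condition, we classify those for which the implication holds for generic constraint Hessians. For all the others it fails on an open set of Hessians, even with a linear objective.

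**Key Words.** Aubin Property, Strong Regularity, Graphical Derivative, Metric Subregularity, Nonunique Multipliers, Branch Set

## 1 Introduction

Two Lipschitzian properties are central to the stability theory of the generalized equation $w\in F(x)+N_\Gamma(x)$. The Aubin property says that solutions persist under perturbation of $w$ and move at a linear rate. Strong regularity, introduced by Robinson [19], requires in addition that they be locally unique. Dontchev and Rockafellar [5] proved that the two properties coincide when $\Gamma$ is a convex polyhedron. By a theorem of Robinson [20], both then amount to a sign condition on determinants. Determinantal criteria under the constant rank constraint qualification (CRCQ) are due to Pang and Ralph [17].

Ma and Sun [12] recently extended the Dontchev–Rockafellar theorem, by degree theory, to $C^2$-cone reducible convex sets. They also showed that it fails for a semialgebraic convex set in $\mathbb R^3$. An earlier counterexample, with a piecewise quadratic objective, appears in Klatte and Kummer [10]. Ouyang and Milzarek [16] give a second subderivative criterion for passing from metric regularity to strong metric regularity of definable prox-regular subdifferentials.

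Feasible sets of degenerate nonlinear programs need not be convex, cone reducible or definable. Nevertheless, Chieu and Hien [4] computed the graphical derivative of $N_\Gamma$ for such sets under the metric subregularity constraint qualification (MSCQ) alone. They used the formula to characterize isolated calmness, and proposed applying it to metric regularity. Gfrerer and Outrata [9] studied the limiting coderivative, which governs the Aubin property, under an additional 2-regularity condition. These results do not say whether the perturbed solutions are unique.

We answer this question for the class of sets treated in [4] and for every $C^1$ mapping $F$, not necessarily a gradient. The results below all assume MSCQ.

- Given the Aubin property, strong regularity fails if and only if, at points arbitrarily close to the reference point, the linearized equation reduces to a planar saddle with at least three valleys (Theorem 4.3).
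- If the degeneracy is isolated, this becomes a test on the two-dimensional faces of the critical cone. The test is automatically passed unless the active gradients have rank $n-1$ or $n-2$ (Theorem 4.6). For every other rank, the Dontchev–Rockafellar theorem therefore holds, however large the multiplier set is.
- Under 2-regularity, the Aubin property is equivalent to a sign condition on determinants, and strong regularity is equivalent to that condition together with the test (Theorem 5.2).
- For gradients satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ), a condition on the faces of the normal cone decides whether the Dontchev–Rockafellar theorem holds for generic Hessians (Theorem 5.4).

Section 2 collects the tools. Section 3 proves a general reduction to two dimensions, which also extends the theorem of Ma and Sun for $F+N_\Gamma$ to a class of degenerate conic constraints. Section 4 combines the reduction with the formula of [4], and Section 5 treats 2-regular constraints. Section 6 records what remains open.

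## 2 Preliminaries

Throughout, $n\ge2$, and $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$. A set is called *negligible* if its $(n-2)$-dimensional Hausdorff measure is zero. For a subspace $T$, we write $\pi_T$ for the orthogonal projection and $M|_T$ for the map $\pi_TM:T\to T$. Normal cones and subdifferentials are as in [21]. The graphical derivative $DG(x|x^*)$ is the mapping whose graph is the tangent cone to $\operatorname{gph}G$ at $(x,x^*)$.

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ and let $G:\mathbb R^n\rightrightarrows\mathbb R^n$. Put
$$S(w):=\{x\mid w\in F(x)+G(x)\},\qquad \bar x\in S(0),\qquad \bar x^*:=-F(\bar x).\tag{2.1}$$

**Definition 2.1.** (See [6].) The mapping $S$ has the *Aubin property* if there are $\kappa,r>0$ such that
$$S(w)\cap\mathbb B_r(\bar x)\subset S(w')+\kappa\|w-w'\|\mathbb B_1(0)\quad\text{for all }w,w'\in\mathbb B_r(0).$$
Equivalently, $F+G$ is metrically regular at $\bar x$ for $0$. We call $S$ *strongly regular* if it has a single-valued Lipschitz localization around $0$ for $\bar x$.

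Our main case is $G=N_\Gamma$, where $\Gamma=\{x\mid q(x)\in\Theta\}$, $q$ is $C^2$, and $\Theta$ is a convex polyhedron. MSCQ means that $d_\Gamma(x)\le\kappa\, d_\Theta(q(x))$ near $\bar x$ for some $\kappa$. Describing $\Theta$ by linear equations and inequalities preserves MSCQ, by Hoffman's lemma. After discarding inactive inequalities, we may thus write
$$\Gamma=\{x\mid q_i(x)=0\ (i\in E),\ \ q_i(x)\le0\ (i\in I)\},\qquad q(\bar x)=0,\tag{2.2}$$
with $E\cup I=\{1,\dots,m\}$. For $(x,x^*)\in\operatorname{gph}N_\Gamma$, put
$$\Lambda(x,x^*):=\{\lambda\in N_\Theta(q(x))\mid\nabla q(x)^T\lambda=x^*\},$$
$$K(x,x^*):=T_\Gamma(x)\cap\{x^*\}^\perp,\qquad Q_\lambda(x):=\nabla^2(\lambda^Tq)(x).$$
Let $h_{x,x^*}$ be the value function of the linear program of [4]:
$$h_{x,x^*}(v):=\max_{\lambda\in\Lambda(x,x^*)}\langle Q_\lambda(x)v,v\rangle\quad\text{for }v\in K(x,x^*),\tag{2.3}$$
and $h_{x,x^*}(v):=+\infty$ otherwise. At $(\bar x,\bar x^*)$ we write $\overline\Lambda$, $\overline K$, $\bar h$ and $Q_\lambda$. We also put $a_i:=\nabla q_i(\bar x)$ and $Q_i:=\nabla^2q_i(\bar x)$.

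**Lemma 2.2.** ([4, Theorem 3.2 and its proof], [15].) *Suppose that MSCQ holds at $\bar x$. There is $\kappa_0$ such that the following hold for all $x\in\Gamma$ near $\bar x$ and all $x^*\in N_\Gamma(x)$.*

*(i) $N_\Gamma(x)=\nabla q(x)^TN_\Theta(q(x))$, the cone $T_\Gamma(x)$ is its polar, and some $\lambda\in\Lambda(x,x^*)$ satisfies $\|\lambda\|\le\kappa_0\|x^*\|$.*

*(ii) The maximum in (2.3) is attained, $N_\Gamma$ is proto-differentiable at $(x,x^*)$, and*
$$DN_\Gamma(x|x^*)(v)=\tfrac12\partial h_{x,x^*}(v)=\{Q_\lambda(x)v\mid\lambda\text{ solves (2.3)}\}+N_{K(x,x^*)}(v).$$

Since $\Lambda(x,x^*)$ is a polyhedron, finitely many multipliers suffice in (2.3).

We study (2.1) through its normal map, under the following assumption.

**(A)** The map $(x,x^*)\mapsto z:=x+x^*$ takes a neighborhood of $(\bar x,\bar x^*)$ in $\operatorname{gph}G$ homeomorphically onto a neighborhood of $\bar z:=\bar x+\bar x^*$, and $P:z\mapsto x$ is Lipschitz and directionally differentiable there.

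The *normal map* is $\Phi(z):=F(P(z))+z-P(z)$. Locally, $\Phi^{-1}(w)=\{x+w-F(x)\mid x\in S(w)\}$. Hence $S$ has the Aubin property exactly when $\Phi$ is metrically regular at $\bar z$, and is strongly regular exactly when $\Phi$ is bi-Lipschitz near $\bar z$.

The graph of $DG(x|x^*)$ consists of the pairs $(P'(z;u),u-P'(z;u))$, and
$$\Phi'(z;v+v^*)=\nabla F(x)v+v^*\quad\text{for }v^*\in DG(x|x^*)(v).$$
So $\Phi'(z;\cdot)$ is bijective if and only if the *linearized equation*
$$w\in\nabla F(x)v+DG(x|x^*)(v)\tag{2.4}$$
has exactly one solution $v$ for every $w$. We then call (2.4) *uniquely solvable*.

Under MSCQ, (A) can always be arranged. Lemma 2.2(i) and Taylor's formula give
$$\langle x^*,x'-x\rangle\le c\|x^*\|\|x'-x\|^2\quad\text{for }x,x'\in\Gamma\text{ near }\bar x,\ x^*\in N_\Gamma(x).$$
Thus $\Gamma$ is prox-regular, and its metric projection is a Lipschitz localization of $(\mathrm{Id}+N_\Gamma)^{-1}$ near $\bar x$ [21, Chapter 13]. By Lemma 2.2(ii), the projection is directionally differentiable. Multiplying $F$ by a small positive number changes none of the properties studied below, and it makes $\bar x^*$ as small as we wish. We therefore assume that (A) holds, that $N_\Gamma+\frac12\mathrm{Id}$ is monotone when $N_\Gamma$ is localized around $(\bar x,\bar x^*)$, and that $\|Q_\lambda(x)\|\le\frac12$ there for the multipliers in Lemma 2.2(i).

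A continuous map is *discrete* if its fibers consist of isolated points. We write $\operatorname{ind}(\Phi,z)$ for its local Brouwer degree. A *branch point* is a point at which it is not a local homeomorphism.

**Lemma 2.3.** *Let $\Phi$ be a continuous map from an open ball of $\mathbb R^n$ into $\mathbb R^n$.*

*(i) ([22], [18, Chapter I].) If $\Phi$ is open and discrete, then its index is nonzero and has constant sign. Moreover, $|\operatorname{ind}(\Phi,z)|$ is the largest number of preimages of a point in a sufficiently small neighborhood of $z$. In particular, $z$ is a branch point if and only if $|\operatorname{ind}(\Phi,z)|\ge2$.*

*(ii) ([13], [18, Chapter III].) If $\Phi$ is open and discrete and has a branch point, then the image of its set of branch points is not negligible.*

*(iii) ([7].) If $\Phi$ is Lipschitz, directionally differentiable and metrically regular at every point, then it is discrete.*

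*(iv) ([14].) If $\Phi$ is Lipschitz and $\det\nabla\Phi\ge c>0$ almost everywhere, then $\Phi$ is open and discrete and changes the lengths of curves by at most a fixed factor. By lifting segments, it is therefore metrically regular. The same holds if $\det\nabla\Phi\le-c$.*

**Lemma 2.4.** *Assume (A) and the Aubin property. Then $\Phi$ is open and discrete near $\bar z$. There is $\kappa$ such that, for all $z$ near $\bar z$, the map $\Phi_0:=\Phi'(z;\cdot)$ satisfies*
$$\|u\|\le\kappa\|\Phi_0(u)\|,\qquad \mathbb B_r(\Phi_0(u))\subset\Phi_0(\mathbb B_{\kappa r}(u))\qquad(u\in\mathbb R^n,\ r>0),\tag{2.5}$$
*and $\operatorname{ind}(\Phi,z)=\operatorname{ind}(\Phi_0,0)$. Furthermore, $S$ is strongly regular if and only if $|\operatorname{ind}(\Phi,\bar z)|=1$.*

**Proof.** Metric regularity gives openness, and Lemma 2.3(iii) gives discreteness. For $z'$ close to $z$, the point of $\Phi^{-1}(\Phi(z))$ nearest to $z'$ is $z$. Hence $\|z'-z\|\le\kappa\|\Phi(z')-\Phi(z)\|$.

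The maps $u\mapsto(\Phi(z+tu)-\Phi(z))/t$ converge to $\Phi_0$ locally uniformly as $t\downarrow0$. The last inequality and the linear openness of $\Phi$ pass to the limit, which gives (2.5). Homotopy invariance gives the equality of the indices. The final assertion follows from Lemma 2.3(i), since a single-valued mapping with the Aubin property is Lipschitz. □

We call $|\operatorname{ind}(\Phi,\bar z)|$ the *multiplicity* of $\bar x$. It is the largest number of solutions near $\bar x$ for small $w$.

## 3 Reduction to the Plane

In this section $G$ is any mapping satisfying (A). We call $(x,x^*)\in\operatorname{gph}G$ a *planar point* if $\operatorname{gph}DG(x|x^*)$ is invariant under translations by some subspace of dimension $n-2$.

**Lemma 3.1.** *The nonplanar points near $(\bar x,\bar x^*)$ form a negligible set.*

**Proof.** There are no such points if $n=2$, so let $n\ge3$. For a continuous positively homogeneous map $g$, the set
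$$L_g:=\{u\mid g(u+w)=g(u)+g(w)\text{ for all }w\}$$
is a subspace on which $g$ is linear. If $g=P'(z;\cdot)$ and $\dim L_g\ge n-2$, then the point corresponding to $z$ is planar. Let $\mathcal G$ be the family of derivatives $g=P'(z;\cdot)$ with $\dim L_g\le n-3$. It is a separable metric space under the uniform distance on the unit sphere.

Fix $g\in\mathcal G$. The unit vectors $u$ with $\|\pi_{L_g}u\|\le\frac12$ form a compact set disjoint from $L_g$. So there are $\varepsilon_g>0$ and a finite set $W_g$ such that each of these vectors satisfies
$$\|g(u+w)-g(u)-g(w)\|>4\varepsilon_g(1+\|w\|)\quad\text{for some }w\in W_g.\tag{3.1}$$
For $j\in\mathbb N$, let $Z(g,j)$ be the set of $z$ such that
$$\|P(z+w)-P(z)-g(w)\|\le2\varepsilon_g\|w\|\quad\text{whenever }\|w\|\le1/j.$$

Suppose that $z$ and $z+tu$ lie in $Z(g,j)$, where $\|u\|=1$ and $0<t(1+\|w\|)\le1/j$ for all $w\in W_g$. Apply the last estimate at $z$ with increments $t(u+w)$ and $tu$, and at $z+tu$ with increment $tw$. This yields
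$$\|g(u+w)-g(u)-g(w)\|\le4\varepsilon_g(1+\|w\|)\quad\text{for all }w\in W_g.$$
By (3.1), $\|\pi_{L_g}u\|>\frac12$. Hence $\pi_{L_g}$ is bi-Lipschitz on subsets of $Z(g,j)$ of small diameter, and $Z(g,j)$ is negligible.

Countably many open balls with centers $g$ and radii $\varepsilon_g$ cover $\mathcal G$. If $P'(z;\cdot)$ lies in such a ball, then $z\in Z(g,j)$ for some $j$, because the difference quotients of $P$ converge uniformly on the unit sphere. This proves the lemma. □

The main result of this section follows.

**Theorem 3.2.** *Assume (A), and suppose that $S$ has the Aubin property. Then the following are equivalent.*

*(i) $S$ is strongly regular.*

*(ii) Equation (2.4) is uniquely solvable at every point of $\operatorname{gph}G$ near $(\bar x,\bar x^*)$.*

*(iii) Equation (2.4) is uniquely solvable at every planar point near $(\bar x,\bar x^*)$ outside a negligible set.*

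*(iv) $|\operatorname{ind}(\Phi,x+x^*)|=1$ at every planar point near $(\bar x,\bar x^*)$ outside a negligible set.*

**Proof.** Under (i), $\Phi$ is bi-Lipschitz near $\bar z$. Its directional derivatives are then injective, and they are onto by (2.5). This gives (ii), and hence (iii). A homeomorphism has index $\pm1$, so (iii) implies (iv) by Lemma 2.4.

Under (iv), Lemmas 3.1 and 2.3(i) show that the branch points of $\Phi$ in a small ball around $\bar z$ form a negligible set. Its image under the Lipschitz map $\Phi$ is also negligible. By Lemma 2.3(ii) there are no branch points in the ball, and (i) follows. □

**Remark 3.3.** Testing injectivity in codimension two is the idea behind the theorem of Kuhn and Löwen [11] on piecewise affine maps. Lemma 3.1 replaces their cell decomposition. It is modeled on rectifiability results for the singular sets of convex functions; see [1]. The use of Lemma 2.3(i) and (iii) to reduce strong regularity to an index computation follows [12].

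As a first consequence, we allow $\Theta$ to be a closed convex set that is $C^2$-cone reducible at each of its points [3, Definition 3.135]. Examples are the second-order and semidefinite cones. Under MSCQ, $\Gamma$ is again prox-regular and $N_\Gamma$ is proto-differentiable near $\bar x$. Where the multiplier is unique, $DN_\Gamma(x|x^*)=Q+N_K$, with $Q$ a symmetric matrix and $K$ the closed convex critical cone [15].

**Corollary 3.4.** *Let $\Theta$ be closed, convex and $C^2$-cone reducible, and let MSCQ hold at $\bar x$. Suppose that the points of $\operatorname{gph}N_\Gamma$ near $(\bar x,\bar x^*)$ with more than one multiplier form a negligible set. Then the Aubin property of $S$ is equivalent to strong regularity.*

**Proof.** Assume the Aubin property. Take a planar point with a unique multiplier, and put $Y:=\operatorname{span}K$. Let $(u,u^*)$ belong to the translation subspace of $\operatorname{gph}(Q+N_K)$. Then $u\in K\cap(-K)$. Since $N_K=Y^\perp$ on the relative interior of $K$, we also have $u^*\in Qu+Y^\perp$. Therefore
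$$n-2\le\dim(K\cap(-K))+n-\dim Y.$$
So $K$ is the sum of a subspace and a closed convex cone of dimension at most two, and is thus polyhedral. By (2.5), the theorem of [5] and homogeneity, (2.4) is uniquely solvable. Theorem 3.2 now applies. □

For $q=\mathrm{Id}$, this is the theorem of Ma and Sun for $F+N_\Theta$. The hypothesis also holds if the multipliers are unique for all nearby $x\ne\bar x$ and $\dim N_\Gamma(\bar x)\le n-3$.

## 4 Aubin Property and Strong Regularity under MSCQ

From now on, $G=N_\Gamma$ with $\Gamma$ as in (2.2).

By a *model* we mean a triple $(A,K,h)$ with the following properties: $A$ is an $n\times n$ matrix, $K$ is a polyhedral convex cone, $h=\max_j\langle H_j\cdot,\cdot\rangle$ on $K$ for finitely many symmetric matrices $H_j$, $h=+\infty$ off $K$, and $h+\frac12\|\cdot\|^2$ is convex. Its normal map is
$$\Phi_0(v+v^*):=Av+v^*,\qquad v^*\in\tfrac12\partial h(v).$$
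By Lemma 2.2, $\Phi'(x+x^*;\cdot)$ is the normal map of the model $(\nabla F(x),K(x,x^*),h_{x,x^*})$.

Call $H_j$ *principal* if its quadratic form equals $h$ on a nonempty relatively open subset of $K$. The union of these subsets is dense in $K$, so we may keep only the principal matrices. Put
$$Y:=\operatorname{span}K,\qquad U:=\{u\in K\cap(-K)\mid (H_j-H_l)u\in Y^\perp\text{ for all }j,l\},$$
$$W:=Y\cap U^\perp,\qquad C:=K\cap W.$$
Then $K=U+C$. With respect to $Y=U\oplus W$, we have
$$(A+H_j)|_Y=\begin{pmatrix}B&B'\\B''&B_j\end{pmatrix},$$
where only the last block depends on $j$. If $B$ is invertible, which includes the case $U=\{0\}$, put
$$M_j:=B_j-B''B^{-1}B',\qquad \rho(p):=\max_j\langle M_jp,p\rangle\quad(p\in C).$$
The connected components of $\{p\in C\mid\rho(p)<0\}$ are called *valleys*.

**Definition 4.1.** A model is a *multiple saddle* if $\dim W=2$, $B$ is invertible, and there are at least three valleys. A point of $\operatorname{gph}N_\Gamma$ is a multiple saddle if its model is one.

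A single quadratic form has at most two valleys on a planar convex cone. So a multiple saddle has at least two principal forms that differ on $Y$.

**Lemma 4.2.** *Consider a model with $\dim W\le2$ whose normal map satisfies (2.5). If it is a multiple saddle with $k$ valleys, then $|\operatorname{ind}(\Phi_0,0)|=k-1$ and $C$ contains a line. Otherwise $|\operatorname{ind}(\Phi_0,0)|=1$.*

**Proof.** *Step 1: elimination of $U$ and $Y^\perp$.* Suppose that $B$ is invertible. For $p\in C$, let
$$G_0(p):=\operatorname{conv}\{(B_j-B_1)p\mid j\text{ attains }\rho(p)\}+N_C(p),$$
with the normal cone taken in $W$. This mapping does not depend on $A$. Its graph is homeomorphic to $W$ by Minty's theorem.

The graph of $\frac12\partial h$ is parametrized by $U\times\operatorname{gph}G_0\times Y^\perp$ through
$$v=u+p,\qquad v^*=H_1v+p^*+\eta.$$
The components of $Av+v^*$ in $U$, $W$ and $Y^\perp$ are
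$$u':=Bu+B'p,\qquad B''B^{-1}u'+M_1p+p^*,\qquad \eta':=\eta+\pi_{Y^\perp}(A+H_1)v.$$
Take $u'$ and $\eta'$ as new variables and apply a shear in the target. Then $\Phi_0$ becomes the product of two identity maps and the map
$$\Xi:\operatorname{gph}G_0\to W,\qquad\Xi(p,p^*):=M_1p+p^*.$$
The map $\Xi$ is open, positively homogeneous, and nonzero away from the origin. If $\omega$ denotes its degree, then
$$\operatorname{ind}(\Phi_0,0)=\epsilon\,\omega\,\operatorname{sgn}\det B,\tag{4.1}$$
where $\epsilon=\pm1$ depends on the chosen orientations but not on $A$. An open map of the line is strictly monotone, so $|\omega|=1$ if $\dim W\le1$.

*Step 2: the winding number.* Let $\dim W=2$. Identify $W$ with $\mathbb C$ and put $\psi(\theta):=\rho(e^{i\theta})$. All the $M_j$ have the same skew-symmetric part, which is multiplication by $is$ for some real $s$.

The cone $C$ splits into finitely many maximal sectors on each of which $\rho$ is one quadratic form. At a ray separating two sectors, $\psi'$ has a strictly positive jump. Indeed, two binary forms that agree to first order along a ray have a semidefinite difference, so one dominates the other.

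The graph of $G_0$ is a cone over a closed curve. In cyclic order, this curve consists of pieces of the following kinds.

(a) *Sectors.* Here $\theta$ increases and $\Xi=M_je^{i\theta}=e^{i\theta}(\psi+i\tau)$, with $\tau=\psi'/2+s$.

(b) *Separating rays and boundary rays of $C$.* Here $\theta$ is fixed, $\Xi=e^{i\theta}(\psi+i\tau)$, and $\tau$ increases from $\psi'_-/2+s$ to $\psi'_+/2+s$. We put $\psi'_-=-\infty$ on the initial boundary ray and $\psi'_+=+\infty$ on the final one.

(c) *The apex, when $C$ is pointed.* Here $p=0$ and $\Xi$ runs counterclockwise through the polar of $C$.

On these pieces $\arg\Xi$ moves with the sign of $\det M_j$, of $\psi(\theta)$, and of $+1$, respectively. Since $\Xi$ is open, all these signs are nonzero and equal.

Let $\alpha$ be the total change of $\arg(\psi+i\tau)$ along the pieces (a) and (b). Adding the change of $\theta$ and the angle of the polar cone, we get
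$$\omega=1+\frac{\alpha}{2\pi}\ \text{ if }C=W,\qquad\omega=\frac12+\frac{\alpha}{2\pi}\ \text{ if }C\ne W.$$
Every zero of $\psi$ lies inside a sector. At such a zero, writing $M_j$ in the basis $e^{i\theta},ie^{i\theta}$ gives
$$\det M_j=s^2-\psi'^2/4.\tag{4.2}$$

*Case 1: the common sign is positive.* By (4.2), $\tau$ has the sign of $s$ at every zero of $\psi$. So $\psi+i\tau$ avoids one half of the imaginary axis. If $C=W$, then $\alpha=0$. If $C\ne W$, the curve starts and ends in the right half-plane, in the directions $-i$ and $i$, so $\alpha=\pi$. In both situations $\omega=1$.

There are at most two valleys in this case. Each valley $V$ lies inside a sector, so it is a component of the negative set of one form $\langle M_jp,p\rangle$. That negative set is $V\cup(-V)$, and it contains all the valleys. Any other valley $V'$ thus satisfies $V'\subset-V$, and likewise $V\subset-V'$. Hence $V'=-V$.

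*Case 2: the common sign is negative.* Then $\omega<0$ and piece (c) is absent, so $C$ is a plane or a half-plane. By (4.2), the zeros of $\psi$ are simple and $\tau$ has the sign of $\psi'$ at each of them. Thus $\arg(\psi+i\tau)$ changes by $-\pi$ between consecutive zeros.

Let $k$ be the number of valleys. If $C=W$, then $\psi$ has zeros, since otherwise $\omega=1$. There are $2k$ of them, and $\alpha=-2k\pi$. If $C$ is a half-plane, then $\psi<0$ on both boundary rays. There are $k$ negative arcs and $k-1$ positive arcs, so $\alpha=-(2k-1)\pi$. In both situations $\omega=1-k$.

Together with (4.1), this proves the lemma when $B$ is invertible. It also shows that $|\omega|\ge2$ forces $\omega<0$.

*Step 3: singular $B$.* Small changes of $A$ are small Lipschitz perturbations of $\Phi_0$. They preserve the index, and by the Lyusternik–Graves theorem [6] they preserve (2.5) with a larger $\kappa$. If $B$ is singular, such changes can give $\det B$ either sign. If $|\operatorname{ind}(\Phi_0,0)|\ge2$, then $\omega<0$ for both choices, and (4.1) assigns both signs to the same index. This contradiction shows that $|\operatorname{ind}(\Phi_0,0)|=1$. □

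We can now identify the obstruction to strong regularity.

**Theorem 4.3.** *Suppose that MSCQ holds at $\bar x$ and that $S$ has the Aubin property. Then the following are equivalent.*

*(i) $S$ is strongly regular.*

*(ii) The linearized equation (2.4) is uniquely solvable at $(\bar x,\bar x^*)$.*

*(iii) Some neighborhood of $(\bar x,\bar x^*)$ contains no multiple saddle.*

*(iv) In some neighborhood of $(\bar x,\bar x^*)$, the multiple saddles form a negligible set.*

**Proof.** Theorem 3.2 gives (i)⇒(ii), and Lemma 2.4 gives the converse. Under (i), all nearby indices are $\pm1$, so (iii) follows from Lemma 4.2. Clearly (iii) implies (iv).

For (iv)⇒(i), we claim that $\dim W\le2$ at every planar point. Let $(u,u^*)$ belong to the translation subspace. The domain $K$ of $\partial h$ is invariant under $\mathbb Ru$, so $u\in K\cap(-K)$. For each principal $H_j$, we have $\frac12\partial h(v)=H_jv+Y^\perp$ on a nonempty open subset of $Y$. A small translation within that subset gives $u^*\in H_ju+Y^\perp$. Thus $u\in U$, and counting dimensions gives $n-2\le\dim U+n-\dim Y$. This proves the claim.

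By Lemma 4.2, the index is $\pm1$ at every planar point that is not a multiple saddle. Hence (iv) implies condition (iv) of Theorem 3.2. □

The next corollary excludes multiple saddles by a condition on the constraints at $\bar x$ alone.

**Corollary 4.4.** *Suppose that MSCQ holds at $\bar x$, and put $c:=m-\operatorname{rank}\nabla q(\bar x)$ and $L:=\ker\nabla q(\bar x)$. Assume that, for every $\mu\ne0$ with $\nabla q(\bar x)^T\mu=0$, the matrix $Q_\mu|_L$ has more than $c$ positive or more than $c$ negative eigenvalues. Then the Aubin property of $S$ implies strong regularity.*

**Proof.** Otherwise there are multiple saddles $(x_k,x_k^*)\to(\bar x,\bar x^*)$. Let $\mu_k$ be the normalized difference of two multipliers whose principal forms differ on $Y_k:=\operatorname{span}K(x_k,x_k^*)$. The matrix $Q_{\mu_k}(x_k)|_{Y_k}$ has rank at most two, and its form takes both signs. So it has exactly one eigenvalue of each sign.

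The subspace $\ker\nabla q(x_k)$ lies in $Y_k$. Its dimension is at least $n-m+1$, because $\nabla q(x_k)^T\mu_k=0$. Along a subsequence, these subspaces converge to a subspace $L'\subset L$ of codimension at most $c-1$ in $L$, and $\mu_k\to\mu\neq0$ with $\nabla q(\bar x)^T\mu=0$. The matrix $Q_\mu|_{L'}$ has at most one eigenvalue of each sign. Hence $Q_\mu|_L$ has at most $c$ of each sign, a contradiction. □

**Definition 4.5.** (i) The degeneracy is *isolated* if, at every $(x,x^*)\in\operatorname{gph}N_\Gamma$ near $(\bar x,\bar x^*)$ with $x\ne\bar x$, one multiplier solves (2.3) for all $v\in K(x,x^*)$.

(ii) The family $(a_i)$ is *exceptional* if the cone
$$N:=\sum_{i\in E}\mathbb Ra_i+\sum_{i\in I}\mathbb R_+a_i$$
has dimension less than $n$ and has a face $N'$ of dimension $n-2$ such that the subfamily $(a_i\mid a_i\in N')$ is linearly dependent.

The degeneracy is isolated if each nearby feasible point $x\ne\bar x$ satisfies the linear independence constraint qualification (LICQ) or CRCQ; for the latter, see the proof of [4, Corollary 4.4]. An exceptional family has rank $n-1$ or $n-2$.

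**Theorem 4.6.** *Suppose that MSCQ holds at $\bar x$, the degeneracy is isolated, and $S$ has the Aubin property. Then $S$ is strongly regular if and only if, for every two-dimensional face $K'$ of $\overline K$,*
$$\{v\in K'\mid\langle\nabla F(\bar x)v,v\rangle+\bar h(v)<0\}\ \text{ has at most two connected components.}\tag{4.3}$$
*If $(a_i)$ is not exceptional, and in particular if $\operatorname{rank}\nabla q(\bar x)\notin\{n-2,n-1\}$, then $S$ is strongly regular.*

**Proof.** By Lemma 2.2, $N_\Gamma(\bar x)=N$. For $x^*\in N$ near $\bar x^*$, the cone $K(\bar x,x^*)$ is a face of $\overline K$. A given face $K'$ occurs exactly when $x^*$ lies in the relative interior of $N':=N\cap(K')^\perp$. The face $N'$ contains $\bar x^*$ and has dimension $n-\dim K'$.

Fix a two-dimensional face $K'$. Let $\Phi_{K'}$ be the normal map of the model formed by $\nabla F(\bar x)$, $K'$ and the restriction of $\bar h$ to $K'$. Let $x^*\to\bar x^*$ in the relative interior of $N'$. The value of a linear program is continuous in its right-hand side on its domain, so $h_{\bar x,x^*}\to\bar h$ pointwise on $K'$. After adding $\frac12\|\cdot\|^2$, these functions are convex and continuous on $K'$. They therefore epi-converge, and their proximal mappings converge [21, Theorems 7.17 and 12.35]. Thus $\Phi'(\bar x+x^*;\cdot)\to\Phi_{K'}$ locally uniformly. It follows that $\Phi_{K'}$ satisfies (2.5) and that
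$$\operatorname{ind}(\Phi,\bar x+x^*)=\operatorname{ind}(\Phi_{K'},0)\tag{4.4}$$
for such $x^*$ near $\bar x^*$.

If $U\ne\{0\}$ in this model, then $\dim W\le1$, all principal forms coincide on $K'$, and (4.3) holds. If $U=\{0\}$, the components in (4.3) are the valleys. So Lemma 4.2 shows that (4.3) holds if and only if $|\operatorname{ind}(\Phi_{K'},0)|=1$. By (4.4), strong regularity implies (4.3).

Now suppose that $S$ is not strongly regular. By Theorem 4.3, the multiple saddles are not negligible in any neighborhood of $(\bar x,\bar x^*)$. Since the degeneracy is isolated, they have the form $(\bar x,x^*)$. The faces of $N$ of dimension at most $n-3$ are negligible. Hence there are multiple saddles $(\bar x,x^*)$ arbitrarily near $(\bar x,\bar x^*)$ with $\dim K(\bar x,x^*)\le2$. For these, $\dim K(\bar x,x^*)=2$ and $U=\{0\}$. Infinitely many terms of a sequence of them share one critical cone $K'$, and (4.4) shows that (4.3) fails for $K'$.

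By Lemma 4.2, $K'$ contains a line, so $\dim N<n$. A multiple saddle has at least two multipliers, and they are supported on indices with $a_i\in N'$. Hence these gradients are dependent, and $(a_i)$ is exceptional. □

## 5 Application to 2-Regular Constraints

Even under MFCQ, first and second derivatives at $\bar x$ do not in general determine strong regularity; see [8] for the case of local minimizers. They do under the following condition. It is 2-regularity in the sense of [2], imposed on index sets of the kind used by Gfrerer and Outrata [9].

**Definition 5.1.** Let $E\subset J\subset\{1,\dots,m\}$ and $v\ne0$. The pair $(J,v)$ is *admissible* if

- $J$ contains the support of some $\lambda\in\overline\Lambda$;
- $\langle a_i,v\rangle\le0$ for all $i$, with equality on $J$;
- some $y\in\mathbb R^n$ satisfies
$$\langle a_i,y\rangle+\langle Q_iv,v\rangle\le0\ \text{ whenever }\langle a_i,v\rangle=0,\quad\text{with equality on }J.\tag{5.1}$$

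Let $\mathcal N_J$ be the space of vectors $\mu$ supported in $J$ with $\sum_i\mu_ia_i=0$. The constraints are *2-regular* if, for every admissible pair,
$$\mu\in\mathcal N_J,\quad Q_\mu v\in\operatorname{span}\{a_i\mid i\in J\}\quad\Longrightarrow\quad\mu=0.\tag{5.2}$$

For an admissible pair, put
$$T(J,v):=\{u\mid\langle a_i,u\rangle=0\ (i\in J),\ \ \langle Q_\mu v,u\rangle=0\ (\mu\in\mathcal N_J)\}.$$
By (5.1), $v\in T(J,v)$. Let $\mathcal D$ be the set of the numbers
$$\det\big((\nabla F(\bar x)+Q_\lambda)|_{T(J,v)}\big),$$
where $(J,v)$ is admissible and $\lambda\in\overline\Lambda$ is supported in $J$. If $\operatorname{rank}\nabla q(\bar x)=n$, we add the number $1$ to $\mathcal D$.

**Theorem 5.2.** *Suppose that MSCQ holds at $\bar x$ and that the constraints are 2-regular. Then the degeneracy is isolated, and the following hold.*

*(i) $S$ has the Aubin property if and only if the elements of $\mathcal D$ are all positive or all negative.*

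*(ii) $S$ is strongly regular if and only if this sign condition holds and every two-dimensional face of $\overline K$ satisfies (4.3).*

*(iii) If $(a_i)$ is not exceptional, then the Aubin property, strong regularity and the sign condition are equivalent.*

**Proof.** *Step 1: limits of nearby points.* Let $(x_k,x_k^*)\to(\bar x,\bar x^*)$ in $\operatorname{gph}N_\Gamma$, where $x_k=\bar x+t_kv_k$, $t_k>0$ and $\|v_k\|=1$. Choose bounded multipliers $\lambda_k$. Along a subsequence, $v_k\to v$, $\lambda_k\to\lambda\in\overline\Lambda$, and the active set at $x_k$ is a fixed set $J$. Then $\lambda$ is supported in $J$, and
$$\langle a_i,2v_k/t_k\rangle+\langle Q_iv,v\rangle+o(1)\le0\quad\text{for all }i,$$
with equality on $J$. Multiplying by $t_k$ gives the conditions on $\langle a_i,v\rangle$. Since the sum of a subspace and a polyhedral cone is closed, (5.1) is solvable. So $(J,v)$ is admissible.

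For $\mu\in\mathcal N_J$ we have $\nabla q(x_k)^T\mu/t_k\to Q_\mu v$. Take these vectors for a basis of $\mathcal N_J$, together with the vectors $\nabla q(x_k)^T\mu$ for a basis of a complement of $\mathcal N_J$ in $\mathbb R^J$. By (5.2), their limits are linearly independent. Hence LICQ holds at $x_k$ for large $k$, and
$$\ker\nabla q_J(x_k)\to T(J,v).\tag{5.3}$$
In particular, the degeneracy is isolated.

*Step 2: every admissible pair occurs.* Let $(J,v)$ be admissible, and let $\lambda\in\overline\Lambda$ be supported in $J$. Choose $y$ in a minimal face of the polyhedron (5.1), and let $J'\supset J$ be its active set. Then $(J',v)$ is admissible. By minimality, $L':=\{a_i\mid i\in J'\}^\perp$ is orthogonal to every $a_i$ with $\langle a_i,v\rangle=0$.

For $(u,y')\in L'\times\mathbb R^n$, put $x(t):=\bar x+t(v+u)+\frac12t^2(y+y')$. Whenever $\langle a_i,v\rangle=0$,
$$2t^{-2}q_i(x(t))\to\langle a_i,y+y'\rangle+\langle Q_i(v+u),v+u\rangle\quad\text{as }t\downarrow0,$$
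locally uniformly in $(u,y')$. The limits indexed by $J'$ vanish at $(0,0)$, and by (5.2) their joint derivative there is surjective. Restrict to a subspace on which this derivative is bijective and apply Brouwer degree. We obtain $(u_t,y'_t)\to0$ such that $2t^{-2}q_i(x(t))$ equals $0$ on $J$ and $-t$ on $J'\setminus J$. The remaining constraints are strictly negative for small $t$.

Thus $x(t)$ has active set $J$ and approaches $\bar x$ in the direction $v$. Adding $t$ to the components of $\lambda$ in $J\cap I$ gives strictly complementary multipliers at $x(t)$ that converge to $\lambda$.

*Step 3: Jacobians.* Let $z=x+x^*$ be near $\bar z$, with $x\ne\bar x$, active set $J$, and multiplier $\lambda$. The range of $P'(z;\cdot)$ is $K(x,x^*)$. By LICQ and Lemma 2.2, $P$ is therefore differentiable at $z$ exactly when $\lambda$ is strictly complementary. In that case, with $T:=\ker\nabla q_J(x)$, a block triangular computation gives
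$$\det\nabla\Phi(z)=\frac{\det\big((\nabla F(x)+Q_\lambda(x))|_T\big)}{\det\big((\mathrm{Id}+Q_\lambda(x))|_T\big)}.\tag{5.4}$$
The denominator lies between $2^{-n}$ and $2^n$.

The remaining points $z$ lie in $\bar x+N$. This set is Lebesgue null if the rank is less than $n$. If the rank is $n$, its boundary is null, and $\nabla\Phi=\mathrm{Id}$ on its interior, whose closure contains $\bar z$.

The numerators in (5.4) are bounded. By Steps 1 and 2 and (5.3), their cluster values as $z\to\bar z$ are exactly the determinants defining $\mathcal D$.

If $S$ has the Aubin property, Lemmas 2.3(i) and 2.4 show that $\det\nabla\Phi$ has constant sign and is bounded away from zero near $\bar z$, wherever it exists. This gives the sign condition. Conversely, the sign condition and Rademacher's theorem give the hypothesis of Lemma 2.3(iv) near $\bar z$. This proves (i). Assertions (ii) and (iii) follow from Theorem 4.6. □

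**Example 5.3.** Every multiplicity occurs in $\mathbb R^3$ with convex quadratic constraints satisfying the Slater condition. Fix $d\ge2$ and $\gamma\in(\cos(\pi/d),1)$. Define quadratic forms on $\mathbb R^2$ by
$$R_j(re^{i\theta}):=r^2\big(\cos(2\theta-2\pi j/d)-\gamma\big),\qquad j=1,\dots,d.$$
Let $\bar x=0$, let $F$ be the gradient of $x_3-2\|p\|^2$, and let
$$\Gamma:=\{(p,x_3)\mid R_j(p)+2\|p\|^2\le x_3,\ j=1,\dots,d\}.$$
Then $\overline\Lambda$ is the unit simplex, $\overline K=\mathbb R^2\times\{0\}$, and $\nabla F(0)+Q_\lambda$ is the Hessian of $\sum_j\lambda_jR_j$.

In an admissible pair, $J$ consists of one or two indices attaining $\max_jR_j(v)$. If there is one, then $T(J,v)=\overline K$ and the determinant is negative, because $R_j$ is indefinite. If there are two, the forms cross transversally at $v$, so (5.2) holds and $T(J,v)=\mathbb Rv$. The determinant is again negative, because $\cos(\pi/d)<\gamma$.

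So $S$ has the Aubin property. There are $2d$ valleys, and the multiplicity is $2d-1$.

Now add a linear inequality in $p$ whose boundary line passes through the origin and through a valley, avoiding the crossing rays. The new admissible pairs have independent gradients, $T(J,v)=\mathbb Rv$, and negative determinants. There are $d+1$ valleys, so the multiplicity is $d$.

The ranks in these two examples are $n-2$ and $n-1$. Adding free variables $u$, with the term $\|u\|^2$ in the objective, preserves the Aubin property and the multiplicity. So the rank conclusion of Theorem 4.6 fails without isolated degeneracy. The first example with $d=2$ also shows that the eigenvalue count in Corollary 4.4 cannot be lowered when $c=1$.

The last theorem shows that the exceptional families are exactly the ones to exclude.

**Theorem 5.4.** *Fix $E$, $I$ and vectors $a_1,\dots,a_m\in\mathbb R^n$. Consider the $C^2$ systems (2.2) with $\nabla q_i(\bar x)=a_i$.*

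*(i) Suppose that $(a_i)$ is not exceptional. There is an open set $\mathcal Q$ of $m$-tuples of symmetric matrices, of full measure, with the following property. For every system satisfying MSCQ at $\bar x$ with $(Q_i)\in\mathcal Q$, and every $C^1$ mapping $F$ with $\bar x\in S(0)$, the Aubin property is equivalent to strong regularity.*

*(ii) Suppose that $(a_i)$ is exceptional and satisfies MFCQ. There are a constant mapping $F$ and a nonempty open set $\mathcal O$ of $m$-tuples such that, for every system with $(Q_i)\in\mathcal O$, $S$ has the Aubin property but is not strongly regular. The multiplicity is $3$ if the rank of $(a_i)$ is $n-2$, and $2$ if it is $n-1$.*

**Proof.** (i) For each index set $J$, put $L_J:=\{a_i\mid i\in J\}^\perp$ and choose a basis $\mu^1,\dots,\mu^c$ of $\mathcal N_J$. Let $\mathcal Q$ consist of the tuples for which, for every $J$, zero is a regular value of
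$$L_J\setminus\{0\}\ni v\mapsto\big(\langle Q_{\mu^l}v,v\rangle\big)_{l=1}^c.$$
This map is a submersion jointly in $v$ and $(Q_i)$, so $\mathcal Q$ has full measure by Sard's theorem. It is open by homogeneity and compactness of the unit sphere. For an admissible pair, $v$ is a zero of the map, and regularity at $v$ is (5.2). So Theorem 5.2(iii) applies. Note that $\mathcal Q$ is defined, and ensures 2-regularity, for every family $(a_i)$.

(ii) Let $N'$ be a face as in Definition 4.5, and put $J_0:=\{i\mid a_i\in N'\}$ and $Y:=(N')^\perp$. MFCQ excludes zero gradients, so $n\ge3$. Choose $\bar x^*$ in the relative interior of $N'$, outside every subspace of dimension less than $n-2$ spanned by some of the $a_i$. Put $F\equiv-\bar x^*$. Then $\overline K$ is the plane $Y$ if the rank is $n-2$. If the rank is $n-1$, it is a half-plane of $Y$ bounded by the line $N^\perp$.

The set $\overline\Lambda$ is a polytope of dimension $|J_0|-(n-2)\ge1$. The gradients in the support of any multiplier span $Y^\perp$. Choose an edge $[\lambda^0,\lambda^1]$ of $\overline\Lambda$, and let $J_*$ be the union of $E$ and the support of its midpoint. Then $\mathcal N_{J_*}$ is spanned by $\lambda^1-\lambda^0$.

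In orthonormal coordinates on $Y$, put
$$R_0(p):=p_1^2-2p_2^2,\qquad R_1(p):=p_2^2-2p_1^2.$$
In the half-plane case, choose the coordinates so that $N^\perp$ is spanned by $(10,11)$, where both forms are negative. The vectors $\lambda^0,\lambda^1$ are linearly independent, since they are distinct multipliers for $\bar x^*\ne0$. So we can choose $Q_i$, $i\in J_*$, such that $Q_{\lambda^0}$ and $Q_{\lambda^1}$ induce $R_0$ and $R_1$ on $Y$. Put $Q_i:=-\beta\,\mathrm{Id}$ for $i\notin J_*$, with $\beta$ large. Let $\mathcal O$ be the intersection of $\mathcal Q$ with a small open neighborhood of this tuple.

Take $(Q_i)\in\mathcal O$. Every vertex of $\overline\Lambda$ off the chosen edge has a positive component outside $J_*$. For large $\beta$, all solutions of (2.3) with $v\in\overline K\setminus\{0\}$ therefore lie on the edge.

Let $(J,v)$ be admissible with $\|v\|=1$, and let $\lambda\in\overline\Lambda$ be supported in $J$. By (5.1), $\lambda$ solves (2.3), so it lies on the edge. The equalities in (5.1) on the support of $\lambda$ bound $\pi_{Y^\perp}y$ independently of $\beta$. Hence $J\cap J_0\subset J_*$ for large $\beta$. Three cases remain.

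- If $J\subsetneq J_*$, then $\lambda$ is an endpoint of the edge and $T(J,v)=Y$. The determinant is negative because $R_0$ and $R_1$ are indefinite.
- If $J=J_*$, then $\langle Q_{\lambda^1-\lambda^0}v,v\rangle=0$. So $v$ is near a diagonal $p_1=\pm p_2$, and $T(J,v)=\mathbb Rv$. The determinant is $\bar h(v)<0$.
- If $J\not\subset J_0$, then $T(J,v)=\mathbb Rv=N^\perp$. The determinant is again $\bar h(v)<0$.

By Theorem 5.2, $S$ has the Aubin property. The function $\bar h$ is the maximum of two forms close to $R_0$ and $R_1$, so $U=\{0\}$. It has four valleys on the plane and three on the half-plane. Lemma 4.2 gives the multiplicities $3$ and $2$. □

## 6 Concluding Remarks

Under MSCQ, the linear program in the graphical derivative formula of [4] decides whether solutions with the Aubin property are locally unique. Nonunique multipliers alone do not destroy uniqueness. It is lost only when switching between optimal multipliers creates a planar saddle with three or more valleys.

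Two questions are left open. The pointbased criterion for the Aubin property in Theorem 5.2 requires 2-regularity, and we do not know the weakest assumption under which such a criterion exists. We also do not know whether isolated degeneracy is needed in Theorem 4.6 when the active gradients have rank $n$.
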